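\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theoreme}{Théorème}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{\it Remark}
\newenvironment{proof}{\par\noindent{\it Proof:} }{\hfill$\square$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\sign}{sign}

\title{Uniform consistency and optimal sample size\\ for functional SVM by spline interpolation\\[2ex]
\large Consistance uniforme et taille d'échantillon optimale\\ pour des SVM fonctionnels par interpolation spline}
\author{Claude}
\date{Autonomous unpublished manuscript}

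\begin{document}
\maketitle

\begin{abstract}
This note determines how many curves a Support Vector Machine (SVM) built on spline derivatives needs. The target is the Bayes error of the curves perturbed, at level $\sigma$, by the Gaussian process attached to the spline. With a suitable radial kernel and a random threshold, the SVM reaches this target as soon as $\log n$ exceeds the information transmitted through the perturbation, for every law and every grid. This is optimal on every set of curves: whatever any rule guarantees with $n$ curves, the SVM guarantees within $4\varepsilon$ with $n/\varepsilon^4$ curves. On a finely sampled Sobolev ball of radius $R$, the minimax regret tends to $\Phi(t)/2$ when $R/\sigma=\sqrt{2\log n}+t$, where $\Phi$ is the normal distribution function. The Laplace kernel attains this limit with any fixed bandwidth. The usual Gaussian kernel needs superpolynomially more curves, however it is tuned.

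\medskip
\noindent{\bf Résumé.}
Cette note détermine le nombre de courbes nécessaires à un SVM construit sur les dérivées de splines. La cible est l'erreur de Bayes des courbes perturbées par le processus gaussien associé à la spline. Pour un noyau radial convenable, le SVM atteint cette cible avec une taille d'échantillon optimale, à un facteur près qui ne dépend que de la précision, sur tout ensemble de courbes et pour toute grille. Sur une boule de Sobolev, nous obtenons la limite exacte du regret minimax. Le noyau de Laplace l'atteint, contrairement au noyau gaussien.
\end{abstract}

\section*{Version française abrégée}

Une courbe $X$, d'étiquette $Y\in\{-1,1\}$, est mesurée en $d$ points. On note $h$ sa $L$-spline d'interpolation, $K$ le noyau reproduisant associé et $W$ un processus gaussien centré de covariance $K$. Soit $\Err^*_{d,\sigma}$ l'erreur de Bayes lorsque l'on observe $X+\sigma W$ sur la grille. Le \emph{regret} d'une règle sur un ensemble $S$ est la borne supérieure, sur les lois telles que $X\in S$, de la différence entre son erreur et $\Err^*_{d,\sigma}$. Le seuil de décision des SVM est tiré uniformément dans $[-1,1]$.

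\begin{theoreme}
Quels que soient $S$, $\sigma$, la grille et $\varepsilon\in\,]0,1]$, le SVM de noyau $2\Phi(-\|Lh-Lh'\|_{L^2}/(2\sigma))$ et de coût $C=\varepsilon/4$, entraîné sur au moins $n/\varepsilon^4$ courbes, a un regret qui dépasse d'au plus $4\varepsilon$ celui de toute règle entraînée sur $n$ courbes.
\end{theoreme}

\begin{theoreme}
Sur la boule de rayon $R$, si $R/\sigma-\sqrt{2\log n}\to t$ et $d/(\log n)^{3/2}\to\infty$, le regret minimax tend vers $\Phi(t)/2$. Cette limite est atteinte par le SVM de noyau $e^{-\gamma\|Lh-Lh'\|_{L^2}}$, pour $\gamma$ fixé et $C=1/\log n$.
\end{theoreme}

\begin{theoreme}
Sur cette boule, si $d\geq 2n^3$, les plus grandes valeurs de $R^2/\sigma^2$ pour lesquelles le regret du SVM gaussien peut tendre vers $0$ sont d'ordre $\log n/\log\log n$.
\end{theoreme}

\section{Introduction}

We are concerned with the classification of sampled curves by an SVM that works on their derivatives. The data are $n$ independent copies $(x_i,y_i)$ of a pair $(X,Y)$, where $X$ is a smooth function on $[0,1]$ and $Y\in\{-1,1\}$. Each curve is recorded at the same points $t_1,\ldots,t_d$. Villa and Rossi \cite{VR} observed that an SVM on the derivatives of the interpolating splines can be computed from the recorded values alone. For bounded $X$, they proved that its error tends to the Bayes error $\Err^*$ when first $n$, then $d$, tend to infinity (see \cite{RV} for smoothing splines and other learning methods).

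This leaves open the number of curves required on a fine grid, and whether another method could do with fewer. The quantitative theory of the Gaussian SVM \cite{SS,HS} does not settle the matter, because its bounds contain factors that are exponential in $d$. Rates free of $d$ are known for local averaging, under entropy and Hölder conditions \cite{Meister}. Some condition on the law is unavoidable as long as the target is $\Err^*$, which no rule approaches uniformly \cite[Chapter~7]{DGL}.

We keep all laws and move the target instead. A spline comes with a Gaussian process \cite{KW}, and we compare the SVM with the best classifier that knows the law of $(X,Y)$ but sees the curve perturbed by $\sigma$ times this process. This is the smoothed benchmark of Chandrasekaran, Klivans, Kontonis, Meka and Stavropoulos \cite{CKKMS}, taken here over \emph{all} measurable classifiers. On the unit ball, these authors learn the classifiers that depend on $k$ directions and have Gaussian surface area at most $\Gamma$ from $k^{\mathrm{poly}(\Gamma/(\varepsilon\sigma))}$ observations; see \cite{DK} for statistical query lower bounds in their model.

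Our main result, Theorem~\ref{th:opt}, characterizes the sample size needed on an arbitrary set of curves. It also shows that one SVM, which is not told the set, is optimal on all sets at once. Under the boundedness assumption of \cite{VR}, Theorem~\ref{th:ball} gives the exact limit of the minimax regret: on the unit ball and at fixed accuracy, $\exp((1+o(1))/(2\sigma^2))$ curves are sufficient and, on fine grids, necessary. These results require a change of kernel. Theorem~\ref{th:gauss} shows that they fail for the Gaussian kernel used in \cite{VR}, and finds the order of the loss.

The main step is an approximation lemma in which the dimension does not appear. It combines the intersection kernel between probability densities \cite{HB} with the truncation of likelihood ratios used in channel resolvability \cite{HV}.

\section{$L$-spline interpolation and perturbation}

The framework is that of \cite{VR}. Let $L=D^m+\sum_{j<m}a_jD^j$ be a differential operator. Let $\cH_1$ be a complement of $\mathrm{Ker}\,L$ in the Sobolev space $\cH^m([0,1])$, defined by $m$ boundary conditions. With the norm $\|x\|_1=\|Lx\|_{L^2}$, it is a Hilbert space with a reproducing kernel $K$. Every grid below is assumed to satisfy
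\begin{itemize}
\item[\bf(H1)] the matrix $\mathbf K_d=(K(t_i,t_j))_{i,j\leq d}$ is invertible.
\end{itemize}
We write $\mathbf x=(x(t_1),\ldots,x(t_d))^T$, and $\mathcal P_d$ for the orthogonal projection of $\cH_1$ onto $V_d=\mathrm{Span}\{K(t_j,\cdot),\ j\leq d\}$.

\begin{theorem}[\cite{BR}, see also \cite{VR}]\label{th:spline}
Among the functions of $\cH_1$ that agree with $x\in\cH_1$ on the grid, the one of least norm is the $L$-spline $h=\mathcal P_dx$. The map $h\mapsto u=\mathbf K_d^{-1/2}\mathbf x$ is a linear isometry from $V_d$ onto the Euclidean space $\R^d$.
\end{theorem}

Thus $\|u-u'\|=\|Lh-Lh'\|_{L^2}\leq\|x-x'\|_1$, and a radial kernel in $u$ is a kernel on the derivatives of the splines. We put $U=\mathbf K_d^{-1/2}\mathbf X$ and denote its law by $\mu$.

Let $W$ be a centred Gaussian process with covariance $K$, independent of $(X,Y)$. For $L=D^m$ and zero initial conditions, $W$ is Brownian motion integrated $m-1$ times, that is, a random baseline drift. The vector $Z=\mathbf K_d^{-1/2}\mathbf W$ is standard normal, and we define
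\[
\Err^*_{d,\sigma}=\inf_{\phi}\Prob\big(\phi(\mathbf X+\sigma\mathbf W)\neq Y\big)
=\inf_{\phi}\Prob\big(\phi(U+\sigma Z)\neq Y\big),
\]
where $\phi:\R^d\to\{-1,1\}$ is measurable. Allowing randomized $\phi$ does not lower the infimum. The perturbation only defines the target; no noise is added to the data. In the limit, nothing is lost:

\begin{lemma}\label{lem:bayes}
The error $\Err^*_{d,\sigma}$ does not increase when $\sigma$ decreases or when points are added to the grid. Suppose that $X$ takes its values in $\cH_1$ and that
\begin{itemize}
\item[\bf(H2)] the grids are nested and $\bigcup_dV_d$ is dense in $\cH_1$.
\end{itemize}
Then $\Err^*_{d,\sigma}\to\Err^*$ when $d\to\infty$ and $\sigma\to0$, at any relative speed.
\end{lemma}

\begin{proof}
A classifier can add noise or discard coordinates. This gives the monotonicity, and $\Err^*_{d,\sigma}\geq\Err^*$. Let $\varepsilon>0$. Bounded continuous functions are dense in $L^1$ of the law of $X$, so some continuous $g:\cH_1\to[-1,1]$ satisfies $\frac12\E(1-Yg(X))<\Err^*+\varepsilon$. Let $W_d\in V_d$ interpolate $W$ on the grid. The rule that draws a sign with mean $g(\mathcal P_dX+\sigma W_d)$ has error $\frac12\E(1-Yg(\mathcal P_dX+\sigma W_d))$. By dominated convergence, this is less than $\Err^*+\varepsilon$ for some $d_0$ and then some $\sigma_0>0$. Monotonicity covers all $d\geq d_0$ and $\sigma\leq\sigma_0$.
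\end{proof}

Let $p_u^\sigma$ be the density of $u+\sigma Z$. For a probability density $q$ on $\R^d$ and $M>0$, put
\[
\theta_\sigma(\mu,q,M)=\Prob\big(p_U^\sigma(V)>Mq(V)\big),\qquad V=U+\sigma Z.
\]
The natural choice of $q$ is the density $q_\mu=\int p_u^\sigma\,\mathrm d\mu(u)$ of $V$. Then $\log(p_U^\sigma(V)/q_\mu(V))$ is the \emph{information density}, whose mean is the mutual information between $\mathbf X$ and $\mathbf X+\sigma\mathbf W$. In that case $\theta_\sigma$ is the probability that this information exceeds $\log M$. Other choices of $q$ give convenient bounds. From now on, $\Phi$ is the standard normal distribution function.

\begin{lemma}\label{lem:cover}
Suppose that $U$ lies within distance $\delta>0$ of $\{c_1,\ldots,c_N\}$. Let $q=N^{-1}\sum_jp^\sigma_{c_j}$ and $a=\delta/\sigma$. Then, for $M\geq N$,
\[
\theta_\sigma(\mu,q,M)\leq\Phi\Big(\frac a2-\frac{\log(M/N)}{a}\Big).
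\]
\end{lemma}

\begin{proof}
Given $U=u$, choose $j$ such that $\alpha=\|u-c_j\|/\sigma\leq a$. Then $p_u^\sigma/q\leq Np_u^\sigma/p_{c_j}^\sigma$, and $\log(p_u^\sigma/p_{c_j}^\sigma)(u+\sigma Z)$ is normal with mean $\alpha^2/2$ and variance $\alpha^2$. It exceeds $\log(M/N)$ with probability $\Phi(\alpha/2-\log(M/N)/\alpha)$, which increases with $\alpha$. For $\alpha=0$ the probability is zero.
\end{proof}

\section{SVM on derivatives}

We measure the similarity of two curves by the overlap of their perturbed laws:
\[
O_\sigma(u,u')=\int_{\R^d}\min(p_u^\sigma,p_{u'}^\sigma)
=2\Phi\Big(-\frac{\|Lh-Lh'\|_{L^2}}{2\sigma}\Big).
\]
More generally, for a probability measure $\pi$ on $(0,\infty)$, let $O_\pi=\int O_s\,\mathrm d\pi(s)$. This kernel equals $1$ on the diagonal. It has the feature map
\begin{equation}\label{eq:feature}
\Psi(u)(s,v,z)=\mathbf 1\{z<p_u^s(v)\},\qquad s>0,\ v\in\R^d,\ z>0,
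\end{equation}
with values in $L^2(\pi\otimes\mathrm dv\otimes\mathrm dz)$.

The Laplace kernel $e^{-\gamma\|Lh-Lh'\|_{L^2}}$ belongs to this family, as is classical \cite{AM,Gneiting}. Indeed, let $s$ have the law $\pi_\gamma$ given by $\pi_\gamma((r,\infty))=e^{-2\gamma^2r^2}$, and let $\zeta$ be an independent standard normal variable. The characteristic function of $2s\zeta$ is $(1+t^2/\gamma^2)^{-1}$. Hence $\E\,2\Phi(-r/(2s))=\Prob(|2s\zeta|>r)=e^{-\gamma r}$.

Smoothing a classifier by a Gaussian density is a standard way to approximate it in a reproducing kernel space \cite{SS}. The next lemma does so with a norm that does not involve $d$.

\begin{lemma}\label{lem:approx}
Let $0<\sigma'\leq\sigma$ be such that $\omega=\pi([\sigma',\sigma])>0$. Let $q$ be a probability density, $M>0$, and $\phi:\R^d\to[-1,1]$ a measurable function. There is $f=\langle w,\Psi(\cdot)\rangle$ such that $\|w\|^2\leq M/\omega$, $|f|\leq1$ and, for every $u\in\R^d$,
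\[
|f(u)-\E\phi(u+\sigma Z)|\leq\int_{\R^d}(p_u^{\sigma'}-Mq)_+ .
\]
\end{lemma}

\begin{proof}
For $s\in[\sigma',\sigma]$, let $\phi_s(v)=\E\phi(v+\sqrt{\sigma^2-s^2}\,Z)$, so that $\E\phi(u+\sigma Z)=\int\phi_sp_u^s$. Let $q_s$ be the convolution of $q$ with the law of $\sqrt{s^2-\sigma'^2}\,Z$. Put
\[
w(s,v,z)=\omega^{-1}\,\mathbf 1\{\sigma'\leq s\leq\sigma\}\,\phi_s(v)\,\mathbf 1\{z<Mq_s(v)\}.
\]
Since $|\phi_s|\leq1$ and $\int q_s=1$, we have $\|w\|^2\leq M/\omega$. By \eqref{eq:feature},
\[
f(u)=\frac1\omega\int_{[\sigma',\sigma]}\int_{\R^d}\phi_s(v)\min\big(p_u^s(v),Mq_s(v)\big)\,\mathrm dv\,\mathrm d\pi(s).
\]
The inner integral lies in $[-1,1]$ and differs from $\int\phi_sp_u^s$ by at most $\int(p_u^s-Mq_s)_+$. Finally, $p_u^s-Mq_s$ is the convolution of $p_u^{\sigma'}-Mq$ with a probability measure. By Jensen's inequality, such a convolution does not increase the integral of the positive part.
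\end{proof}

Given a kernel with feature map $\Psi$ and a cost $C>0$, the SVM is $\hat f=\langle\hat w,\Psi(\cdot)\rangle+\hat b$, where $(\hat w,\hat b)$ is any measurable choice of minimizer of
\begin{equation}\label{eq:svm}
\frac12\|w\|^2+C\sum_{i=1}^n\big(1-y_i(\langle w,\Psi(u_i)\rangle+b)\big)_+ .
\end{equation}
It is computed by the usual dual program, with constraints $\sum_i\alpha_iy_i=0$ and $0\leq\alpha_i\leq C$. We study the classifier
\[
\phi_n(x)=\sign(\hat f(u)-T),
\]
where $T$ is uniform on $[-1,1]$ and independent of everything else. The error $\Err\phi_n=\Prob(\phi_n(X)\neq Y)$ is averaged over the sample and over $T$.

The random threshold saves a factor $2$, and Remark~\ref{rem:threshold} gives a deterministic substitute. Let $\eta(x)=\E(Y\mid X=x)$. The excess error of a rule is the integral of $|\eta|$ over the event where it disagrees with $\sign\eta$. Wherever $\sign\hat f$ disagrees with $\sign\eta$, so does $\phi_n$ with probability at least $1/2$. Therefore
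\begin{equation}\label{eq:sign}
\Err(\sign\hat f)-\Err^*\leq2\,(\Err\phi_n-\Err^*).
\end{equation}

The estimation step uses standard tools.

\begin{lemma}\label{lem:estim}
For any kernel equal to $1$ on the diagonal and any $f_0=\langle w_0,\Psi(\cdot)\rangle$,
\[
\Err\phi_n\leq\frac12\E(1-Yf_0(U))_++\frac{\|w_0\|^2}{4Cn}+4C+\frac1{\sqrt n}.
\]
\end{lemma}

\begin{proof}
For $f=\langle w,\Psi(\cdot)\rangle+b$, let $\bar f$ be $f$ clipped to $[-1,1]$. Let $Q(f)=\E(1-Y\bar f(U))$, and let $Q_n(f)$ be its empirical version. Integrating over $T$ gives $2\Err\phi_n=\E Q(\hat f)$. Put $\lambda=1/(2Cn)$. As $1-y\bar f\leq(1-yf)_+$, comparing $(\hat w,\hat b)$ with $(w_0,0)$ in \eqref{eq:svm} yields
\[
2\Err\phi_n\leq\E(1-Yf_0(U))_++\lambda\|w_0\|^2+\E\sup_{w,b}\big[Q(f)-Q_n(f)-\lambda\|w\|^2\big].
\]
In the supremum we may assume $|b|\leq1+\|w\|$, because $\bar f$ no longer changes beyond this range.

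Let $\epsilon_i$ be independent uniform signs. By symmetrization, the last expectation is at most $\E\sup[\frac2n\sum_i\epsilon_i\bar f(u_i)-\lambda\|w\|^2]$. The contraction inequality \cite{MZ} states that $\E\sup[c+\sum_i\epsilon_i\psi(g_i)]\leq\E\sup[c+\sum_i\epsilon_ig_i]$ when $\psi$ is $1$-Lipschitz and $c,g_i$ are real functions of the parameter. It allows us to replace $\bar f$ by $f$. With $A=\|\sum_i\epsilon_i\Psi(u_i)\|+|\sum_i\epsilon_i|$, which satisfies $\E A^2\leq4n$, we obtain the bound
\[
\frac2n\E\Big|\sum_i\epsilon_i\Big|+\E\sup_{r\geq0}\Big(\frac{2Ar}{n}-\lambda r^2\Big)
\leq\frac2{\sqrt n}+\frac{\E A^2}{\lambda n^2}\leq\frac2{\sqrt n}+8C.
\]
It remains to divide by $2$.
\end{proof}

The two lemmas give an inequality that holds with no assumption on the law.

\begin{theorem}\label{th:oracle}
Let $\phi_n$ be the SVM with kernel $O_\pi$ and cost $C=\varepsilon/4>0$. For every law of $(X,Y)$, every grid, every density $q$, and all $0<\sigma'\leq\sigma$ with $\omega=\pi([\sigma',\sigma])>0$,
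\[
\Err\phi_n\leq\Err^*_{d,\sigma}+\frac12\,\theta_{\sigma'}(\mu,q,\varepsilon^2\omega n)+2\varepsilon+\frac1{\sqrt n}.
\]
For the kernel $O_\sigma$, this applies with $\sigma'=\sigma$ and $\omega=1$.
\end{theorem}

\begin{proof}
Let $\phi$ be the Bayes classifier for $U+\sigma Z$ and let $g(u)=\E\phi(u+\sigma Z)$, so that $\E(1-Yg(U))=2\Err^*_{d,\sigma}$. Let $f$ be given by Lemma~\ref{lem:approx} with $M=\varepsilon^2\omega n$. Since $|f|\leq1$ and $(p-Mq)_+\leq p\,\mathbf 1\{p>Mq\}$,
\[
\E(1-Yf(U))_+=\E(1-Yf(U))\leq2\Err^*_{d,\sigma}+\theta_{\sigma'}(\mu,q,M).
\]
Apply Lemma~\ref{lem:estim} to $f$, noting that $M/(4Cn\omega)=4C=\varepsilon$.
\end{proof}

\section{Uniform consistency}

Let $S$ be a nonempty Borel subset of $\cH_1$. The \emph{regret} of a rule $\psi_n$ trained on $n$ observations is
\[
\Reg_\sigma(\psi_n,S)=\sup\big(\Err\psi_n-\Err^*_{d,\sigma}\big),
\]
where the supremum is over all laws of $(X,Y)$ with $X\in S$. Let $\Reg^*_\sigma(n,S)$ be the infimum of the regret over all rules. These may be randomized, may depend on $S$ and $\sigma$, and may even use the whole curves. Finally, let $\Theta_\sigma(S,M)$ be the supremum of $\theta_\sigma(\mu,q_\mu,M)$ over the laws of $X$ on $S$. This quantity governs both the SVM and the best possible rule.

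\begin{theorem}\label{th:opt}
Let $\sigma>0$ and $0<\varepsilon\leq1$, and let $\phi_n$ be the SVM with kernel $O_\sigma$ and cost $C=\varepsilon/4$. For every set $S$, every grid and every $n$,
\[
\frac12\Theta_\sigma(S,n/\varepsilon^2)-\varepsilon\ \leq\ \Reg^*_\sigma(n,S)\ \leq\ \Reg_\sigma(\phi_n,S)\ \leq\ \frac12\Theta_\sigma(S,\varepsilon^2n)+2\varepsilon+\frac1{\sqrt n}.
\]
In particular,
\begin{equation}\label{eq:opt}
\Reg_\sigma(\phi_{n'},S)\leq\Reg^*_\sigma(n,S)+4\varepsilon\qquad\text{for all }n'\geq n/\varepsilon^4 .
\end{equation}
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{th:oracle} with $q=q_\mu$.

For the lower bound, we put random labels on a random code. Fix a law on $S$, let $\mu$ be the corresponding law of $U$, and set $N=\lceil n/\varepsilon\rceil$ and $M=n/\varepsilon^2$. Draw $N$ independent curves $x^1,\ldots,x^N$ from this law, with coordinates $u^1,\ldots,u^N$. Independently, draw $N$ uniform signs $\xi_1,\ldots,\xi_N$. Given these draws, consider the law of $(X,Y)=(x^J,\xi_J)$, where $J$ is uniform on $\{1,\ldots,N\}$. We average over the draws.

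With probability at least $1-n/N\geq1-\varepsilon$, the index of the test curve is not among the $n$ indices of the sample. Its label is then independent of all that the rule sees. So the average error of any rule is at least $(1-\varepsilon)/2$.

We bound $\Err^*_{d,\sigma}$ with the stochastic decoder of \cite{YAG}. Given $V=u^J+\sigma Z$, draw $\hat J=j$ with probability proportional to $p^\sigma_{u^j}(V)$, and predict $\xi_{\hat J}$. The average error of this classifier is $\frac12\Prob(\hat J\neq J)$. Conditionally on $(J,u^J,V)$, each $p^\sigma_{u^j}(V)$ with $j\neq J$ has mean $q_\mu(V)$. Writing $\theta=\theta_\sigma(\mu,q_\mu,M)$, Jensen's inequality gives
\[
\Prob(\hat J=J)\geq\E\,\frac{p^\sigma_{u^J}(V)}{p^\sigma_{u^J}(V)+(N-1)q_\mu(V)}
\geq\frac{M\theta}{M+N-1}\geq\theta-\varepsilon .
\]
The average difference between the error of the rule and $\Err^*_{d,\sigma}$ is thus at least $\frac12(1-\varepsilon)-\frac12(1-\theta+\varepsilon)=\theta/2-\varepsilon$. The regret is at least this average. Taking the supremum over the initial law proves the lower bound.

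For \eqref{eq:opt}, use that $\Theta_\sigma(S,\cdot)$ is nonincreasing, $\varepsilon^2n'\geq n/\varepsilon^2$ and $1/\sqrt{n'}\leq\varepsilon$.
\end{proof}

The factor $\varepsilon^{-4}$ in \eqref{eq:opt} does not depend on $S$, $L$, $d$ or $\sigma$. We now return to the assumption of \cite{VR}, namely that $X$ lies in a ball $\cB_R=\{x\in\cH_1:\|x\|_1\leq R\}$. This set is not compact. The regret can nevertheless be computed, and the Laplace kernel attains it without knowledge of $R$ or $\sigma$. The grid may depend on $n$, and we write $d_n$ for its size.

\begin{theorem}\label{th:ball}
Fix $R,\gamma>0$. Let $\phi_n$ be the SVM with kernel $e^{-\gamma\|Lh-Lh'\|_{L^2}}$ and cost $C_n$. Suppose that
\begin{itemize}
\item[\bf(H3)] $C_n\to0$ and $\log C_n=o(\sqrt{\log n})$, for instance $C_n=1/\log n$;
\item[\bf(H4)] $R/\sigma_n-\sqrt{2\log n}\to t\in[-\infty,+\infty]$.
\end{itemize}
Then, for any sequence of grids, $\limsup_n\Reg_{\sigma_n}(\phi_n,\cB_R)\leq\Phi(t)/2$. If moreover $d_n/(\log n)^{3/2}\to\infty$, then
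\[
\lim_{n\to\infty}\Reg_{\sigma_n}(\phi_n,\cB_R)=\lim_{n\to\infty}\Reg^*_{\sigma_n}(n,\cB_R)=\frac12\Phi(t).
\]
\end{theorem}

\begin{proof}
The regret of any rule is nonincreasing in $\sigma$, and it is nonnegative (take $X$ constant). Also $\Err\phi_n\leq1/2+o(1)$, by Lemma~\ref{lem:estim} with $w_0=0$. It is therefore enough to treat finite $t$. Write $\sigma=\sigma_n$, $d=d_n$ and $a=R/\sigma\sim\sqrt{2\log n}$.

\emph{Upper bound.} Let $\sigma'=(1-1/\log n)\sigma$, so that $a'=R/\sigma'=a+o(1)$. The mass
\[
\omega=\pi_\gamma([\sigma',\sigma])=e^{-2\gamma^2\sigma'^2}-e^{-2\gamma^2\sigma^2}
\]
is of order $(\log n)^{-2}$. By (H3), $M=16C_n^2\omega n$ satisfies $\log M=\log n+o(a)$. Since $\|U\|\leq R$, we can use Lemma~\ref{lem:cover} with the single centre $0$. Theorem~\ref{th:oracle} then bounds the regret by $\frac12\Phi(a'/2-\log M/a')+o(1)$. By (H4),
\[
\frac{a'}2-\frac{\log M}{a'}=\frac{a'^2-2\log n}{2a'}+o(1)\longrightarrow t .
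\]

\emph{Lower bound.} Let $U$ be uniform on $\{-R/\sqrt d,R/\sqrt d\}^d$. By Theorem~\ref{th:spline}, it is the coordinate vector of a random spline in $\cB_R$. For $V=U+\sigma Z$, we have $\log(p_U^\sigma/p_0^\sigma)(V)=a^2/2+a\zeta$, where $\zeta=\langle U,Z\rangle/R$ is standard normal. Since $\cosh x\leq e^{x^2/2}$,
\[
\log\frac{q_\mu}{p_0^\sigma}(V)=-\frac{a^2}2+\sum_{j=1}^d\log\cosh\frac{aV_j}{\sigma\sqrt d}
\leq\frac{a^2}{2d}\big(a^2+2a\zeta+\|Z\|^2-d\big).
\]
The right-hand side is $O_\Prob(a^4/d+a^2/\sqrt d)$, which is $o_\Prob(a)$ because $a^3/d\to0$. The information density is thus at least $\log n+a(t+\zeta+o_\Prob(1))$. With $\varepsilon=1/\log n$, it follows that $\liminf\theta_\sigma(\mu,q_\mu,n/\varepsilon^2)\geq\Phi(t)$. Theorem~\ref{th:opt} concludes the proof.
\end{proof}

For example, take $\sigma_n=R/\sqrt{\log n}$. Then $\Err\phi_n\leq\Err^*_{d,\sigma_n}+o(1)$, uniformly over all grids and all laws on $\cB_R$. Under (H2), Lemma~\ref{lem:bayes} turns this into $\Err\phi_n\to\Err^*$ for any $d_n\to\infty$. Under the classical smoothness conditions, the same inequality also gives rates towards $\Err^*$ itself:

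\begin{proposition}\label{prop:rate}
Let $n\geq2$ and $\beta,\kappa\in(0,1]$. Suppose that $X\in S$, that $S$ is covered by $N\leq n$ balls of radius $\delta$ with centres in $S$, and that $|\eta(x)-\eta(x')|\leq\|x-x'\|_1^\beta$ on $S$. Let $r_d=\sup_{x\in S}\|x-\mathcal P_dx\|_1$. The SVM with kernel $O_\sigma$, $\sigma=\delta/(\kappa\sqrt{\log n})$, and cost $C=\frac14\sqrt{Nn^{2\kappa-1}}$ satisfies
\[
\Err\phi_n-\Err^*\leq\Big(\frac{5\delta}\kappa+2r_d\Big)^\beta+5\sqrt{\frac N{n^{1-2\kappa}}}.
\]
\end{proposition}

\begin{proof}
Let $x^1,\ldots,x^N$ be the centres and $c_1,\ldots,c_N$ their coordinates. Let $\hat\jmath$ be the index of the $c_j$ nearest to $U+\sigma Z$, and consider the classifier $\sign\eta(x^{\hat\jmath})$.

If $\|U-c_i\|\leq\delta$ and $\|U-c_j\|\geq\delta+r$, the bisector of $c_i$ and $c_j$ is at distance at least $r/2$ from $U$. Hence $\hat\jmath=j$ has conditional probability at most $e^{-r^2/(8\sigma^2)}$. For $r=4\delta/\kappa$, this bound is $n^{-2}$. Outside an event of probability at most $1/n$, we thus have $\|X-x^{\hat\jmath}\|_1\leq5\delta/\kappa+2r_d$. When $\eta(X)$ and $\eta(x^{\hat\jmath})$ have different signs, $|\eta(X)|\leq\|X-x^{\hat\jmath}\|_1^\beta$. So
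\[
\Err^*_{d,\sigma}-\Err^*\leq(5\delta/\kappa+2r_d)^\beta+1/n .
\]
Lemma~\ref{lem:cover} with $M=Nn^{2\kappa}$ gives $\theta_\sigma\leq\Phi(-\frac32\sqrt{\log n})\leq1/n$. Apply Theorem~\ref{th:oracle} with $\varepsilon=\sqrt{M/n}\geq1/\sqrt n$.
\end{proof}

Suppose that the grid is fine enough for $r_d$ to be negligible. If $\log N$ is of order $\delta^{-\rho}$, taking $\kappa=1/8$ and $N$ close to $\sqrt n$ gives the rate $(\log n)^{-\beta/\rho}$, which is the minimax order found in \cite{Meister}. If $N=O(\delta^{-\rho})$, as in \cite{HS}, taking $\kappa=1/\log n$ gives $n^{-\beta/(2\beta+\rho)}(\log n)^\beta$. No constant depends on $d$.

\section{The Gaussian kernel}

We now show that the change of kernel is necessary. The \emph{Gaussian SVM} is \eqref{eq:svm} with the kernel $G_\gamma(u,u')=e^{-\gamma\|Lh-Lh'\|_{L^2}^2}$ of \cite{VR}. A feature map, indexed by the multi-indices $\alpha$, is
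\begin{equation}\label{eq:fock}
\Psi_\gamma(u)=\Big(e^{-\gamma\|u\|^2}(2\gamma)^{|\alpha|/2}\,u^\alpha/\sqrt{\alpha!}\Big)_\alpha .
\end{equation}

The obstacle is a component of the curves that is unrelated to the label and has a variable norm. Such a component rescales the kernel and adds a diagonal term to it, an effect known for kernel matrices \cite{ElK}. If $\gamma$ is large, the rescaling hides the signal. If $\gamma$ is small, the diagonal term confines the SVM to polynomials of low degree.

\begin{lemma}\label{lem:hard}
Let $z_1,\ldots,z_N$ be distinct points of $\R^\ell$, all of norm $\rho$, and let $k\geq1$ be an integer. These objects depend on $n$, and we suppose that
\begin{equation}\label{eq:hard}
N=o(n),\qquad\binom{\ell+k}{k}=o(N),\qquad\frac{n(10\rho^2)^k}{k!}\to0 .
\end{equation}
Let $J$, $r$, $I$ be independent and uniform on $\{1,\ldots,N\}$, $\{1,2\}$ and $\{1,\ldots,n^3\}$ respectively. Let $U=(z_J,re_I)$, where $(e_i)$ is the canonical basis of $\R^{n^3}$. Put $\nu=10^{-3}$.

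There are signs $\xi_1,\ldots,\xi_N$ with the following property. Let $Y$ be $\xi_J$ flipped independently with probability $\nu$, so that $\Err^*=\nu$. Then, for $n$ large and any choice of $(\gamma,C)$, even depending on the sample, the Gaussian SVM satisfies
\[
\Err(\sign\hat f)\geq\nu+\nu/11,\qquad\Err\phi_n\geq\nu+\nu/22 .
\]
The same holds if $U$ is multiplied by a positive constant.
\end{lemma}

\begin{proof}
Multiplying $U$ by a constant only changes $\gamma$. By \eqref{eq:sign}, it is enough to treat $\sign\hat f$.

\emph{1. The labels.} Consider the sets $E=\{j:P(z_j)>0\}$, where $P$ is a polynomial of degree at most $k$. Their VC dimension is at most $\binom{\ell+k}{k}=o(N)$, so there are $e^{o(N)}$ of them by Sauer's lemma \cite[Chapter~13]{DGL}. Draw the $\xi_j$ independently, equal to $-1$ with probability $\nu$. By Hoeffding's inequality and a union bound, we can fix signs such that, uniformly over these sets,
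\begin{equation}\label{eq:labels}
\#\{j\in E:\xi_j=-1\}=\nu\,\#E+o(N).
\end{equation}
In particular, $\Prob(Y=-1)\to2\nu(1-\nu)$.

\emph{2. The sample.} With probability tending to $1$, two properties hold. The indices $I_1,\ldots,I_n$ are distinct. The empirical law of $(J,r,Y)$, which takes $4N=o(n)$ values, is within $o(1)$ of its true law in total variation. We work on this event. All the estimates that follow are uniform in $(\gamma,C)$.

\emph{3. Reduction of the program.} Put $\chi_r=1-e^{-2\gamma r^2}$. On points whose indices $I$ are distinct, $G_\gamma$ has the same Gram matrix as the features $(e^{-\gamma r^2}\Psi_\gamma(z),\sqrt{\chi_r}\,e_I)$. At a test point $(z_j,re_I)$ whose index is not in the sample, $\hat f$ therefore takes the value
\[
v_{j,r}=b+e^{-\gamma r^2}\langle w,\Psi_\gamma(z_j)\rangle .
\]
Minimizing \eqref{eq:svm} over the coordinates along the $e_{I_i}$ shows that $(w,b)$ minimizes
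\[
\frac12\|w\|^2+\sum_{i=1}^nH_{r_i}(1-y_iv_{J_i,r_i}),\qquad
H_r(t)=\min_{x\in\R}\Big(\frac{x^2}{2\chi_r}+C(t-x)_+\Big).
\]
The function $H_r$ vanishes for $t\leq0$, equals $t^2/(2\chi_r)$ on $[0,C\chi_r]$, and equals $Ct-C^2\chi_r/2$ beyond. Hence $H_r(2)\leq4H_r(1)$, and $H_r(t)\geq\psi(t)H_r(1)$ with $\psi(t)=\min(t_+,t_+^2)$. Since $\chi_1\leq\chi_2\leq4\chi_1$, we also have $H_2\leq H_1\leq4H_2$. Finally, $H_1(1)\leq1/(2\chi_1)$.

For $n$ large, at most $2\nu n$ labels are negative, so the objective at $(w,b)=(0,1)$ is at most $8\nu nH_1(1)$. The minimizer thus satisfies
\begin{equation}\label{eq:apriori}
\|w\|^2\leq\frac n{\chi_1},\qquad\frac1n\sum_{i=1}^n\psi(1-y_iv_{J_i,r_i})\leq32\nu .
\end{equation}

\emph{4. Two consequences.} An observation with $r_i=2$ and $|v_{J_i,2}|\leq1/2$ contributes at least $1/4$ to the sum in \eqref{eq:apriori}. By Step~2, the proportion of $j$ with $|v_{j,2}|\leq1/2$ is therefore at most $256\nu+o(1)<1/2$.

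Next, let $\Lambda=640/\nu$, and call $j$ \emph{exceptional} if $|v_{j,1}|>\Lambda$. Every value $(j,1,y)$ of $(J,r,Y)$ has probability at least $\nu/(2N)$. If $j$ is exceptional, one of the two values of $y$ contributes at least $\Lambda$. The proportion of exceptional $j$ is therefore at most $64/\Lambda+o(1)\leq\nu/8$.

\emph{5. Polynomial approximation.} We claim that some polynomial $P$ of degree at most $k$ satisfies $|v_{j,2}-P(z_j)|\leq1/4$ for all $j$ that are not exceptional.

If $\gamma\geq5$, write $v_{j,2}=(1-e^{-3\gamma})b+e^{-3\gamma}v_{j,1}$. Since $e^{-15}\Lambda<1/4$, a constant polynomial works.

If $\gamma<5$, then $\chi_1\geq\gamma/10$. Define $P$ by keeping $b$ and the terms $|\alpha|\leq k$ of \eqref{eq:fock} in $v_{j,2}$. This is a polynomial in $z_j$, because $\|z_j\|=\rho$. By the Cauchy--Schwarz inequality, \eqref{eq:apriori} and \eqref{eq:hard},
\[
|v_{j,2}-P(z_j)|^2\leq\|w\|^2e^{-2\gamma\rho^2}\sum_{i>k}\frac{(2\gamma\rho^2)^i}{i!}
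\leq\frac{10n}{\gamma}\,\frac{(2\gamma\rho^2)^k}{k!}\leq\frac{2n(10\rho^2)^k}{k!}\to0 .
\]

\emph{6. Conclusion.} Let $E_\pm=\{j:\pm P(z_j)>1/4\}$. Steps 4 and 5 give $\#E_++\#E_-\geq N/3$. Exceptional indices aside, $v_{j,2}$ is positive on $E_+$ and negative on $E_-$. By \eqref{eq:labels}, the number of $j$ with $\sign v_{j,2}\neq\xi_j$ is at least $\nu N/3-\nu N/8-o(N)\geq\nu N/5$. A test point has $r=2$ and a new index $I$ with probability $(1-n^{-2})/2$. The excess error is thus at least $(1-2\nu)\nu/10-o(1)$, which exceeds $\nu/11$ for $n$ large.
\end{proof}

\begin{theorem}\label{th:gauss}
Fix $R>0$ and put $c_0=4\cdot10^{-5}$. Let $\phi_n$ be the Gaussian SVM.
\begin{enumerate}
\item[(i)] Suppose that $R^2/\sigma_n^2\leq\frac1{30}\log n/\log\log n$. With $\gamma=1/(2R^2\log n)$ and $C=n^{-1/4}$, we have $\Reg_{\sigma_n}(\phi_n,\cB_R)\to0$ for any sequence of grids.
\item[(ii)] Suppose that $R^2/\sigma_n^2\geq1001\log n/\log\log n$ and $d_n\geq2n^3$. Then $\liminf\Reg_{\sigma_n}(\phi_n,\cB_R)\geq c_0$, however $\gamma$ and $C$ are chosen.
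\item[(iii)] Suppose that $d_n\geq2n^3$. There are finite sets $S_n\subset\cH_1$ and levels $\sigma_n$ such that $\liminf\Reg_{\sigma_n}(\phi_n,S_n)\geq c_0$, however $\gamma$ and $C$ are chosen. On the same sets and at the same levels, the SVM with a fixed Laplace kernel and a suitable cost has a regret tending to $0$ with only $\exp(O(\sqrt{\log n}\,\log\log n))$ curves.
\end{enumerate}
The lower bounds also hold for $\sign\hat f$.
\end{theorem}

\begin{proof}
(i) By monotonicity, we may assume that $a^2=R^2/\sigma^2$ equals $\frac1{30}\log n/\log\log n$. Let $\phi$ be the Bayes classifier for $U+\sigma Z$. As in \cite{CKKMS}, we expand the Gaussian density ratio. The generating function of the Hermite polynomials gives
\[
g(u)=\E\phi(u+\sigma Z)=\E\big[\phi(\sigma Z)e^{\langle u,Z\rangle/\sigma-\|u\|^2/(2\sigma^2)}\big]
=\sum_\alpha c_\alpha\frac{(u/\sigma)^\alpha}{\sqrt{\alpha!}},
\]
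where the $c_\alpha$ are the Hermite coefficients of $\phi(\sigma\,\cdot)$, so that $\sum c_\alpha^2\leq1$.

Let $k=\lceil6a^2\rceil$, and let $f$ be $e^{-\gamma\|u\|^2}$ times the sum of the terms with $|\alpha|\leq k$. By \eqref{eq:fock}, $f=\langle w,\Psi_\gamma(\cdot)\rangle$ with
\[
\|w\|^2\leq(2\gamma\sigma^2)^{-k}\leq(\log n)^{2k}=n^{2/5+o(1)} .
\]
For $i>k$, we have $a^{2i}/i!\leq(ea^2/i)^i\leq2^{-i}$. By the Cauchy--Schwarz inequality, $|f-g|\leq\gamma R^2+2^{-k/2}$ on $\{\|u\|\leq R\}$, and this tends to $0$. Lemma~\ref{lem:estim} gives the result.

In (ii) and (iii), $X$ is the spline whose coordinates are those of $U$, completed by zeros.

(ii) Let $k=\lceil2\log n/\log\log n\rceil$ and $\ell=50k$. By Hoeffding's inequality, a Hamming ball of radius $\ell/4$ contains a proportion at most $e^{-\ell/8}$ of the cube $\{\pm\ell^{-1/2}\}^\ell$. A greedy choice thus gives $N=\lceil e^{\ell/8}\rceil$ points $z_j$ of this cube, of norm $\rho=1$ and at mutual distances at least $1$.

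Conditions \eqref{eq:hard} hold, since $N=n^{o(1)}$, $\binom{51k}{k}\leq(51e)^k\leq e^{5k}$ and $\log k!\sim2\log n$. Take the law of Lemma~\ref{lem:hard}, with $U$ multiplied by $R/\sqrt5$, so that $X\in\cB_R$. For $n$ large, $R^2/\sigma_n^2\geq500k$. The nearest point rule on the first $\ell$ coordinates of $U+\sigma_nZ$ then misses $J$ with probability at most $N\exp(-R^2/(40\sigma_n^2))\to0$. Hence $\Err^*_{d,\sigma_n}\leq\nu+o(1)$. The lemma gives the result, since $\nu/22>c_0$.

(iii) Let $B=\lceil4\sqrt{\log n}\rceil$ and $\Delta=(1000B)^{-1/2}$. The $N=B^B$ points of $\{\Delta,2\Delta,\ldots,B\Delta\}^B$ have norm at most $\rho=B/\sqrt{1000}$. Add one coordinate to each so that its norm is exactly $\rho$. This gives the points $z_j$, with $\ell=B+1$.

Let $k=\lfloor B^2/10\rfloor$. For $n$ large,
\[
N=n^{o(1)},\qquad\binom{\ell+k}{k}\leq\big(e(1+k/\ell)\big)^\ell\leq(B/3)^{B+1},\qquad\frac{(10\rho^2)^k}{k!}\leq e^{-k}\leq n^{-3/2}.
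\]
So \eqref{eq:hard} holds. Let $S_n$ be the support of $X$ under the law of Lemma~\ref{lem:hard}, and let $\sigma_n^2=\Delta^2/(16\log B)$. Rounding the first $B$ coordinates of $U+\sigma_nZ$ misses $J$ with probability at most $Be^{-\Delta^2/(8\sigma_n^2)}=1/B$. The lower bound follows as in (ii).

Under any law on $S_n$, the vector $U$ is within distance $2$ of one of the $N$ points $(z_j,0)$. Put $\sigma'=\sigma_n/2$, $a=2/\sigma'$ and $M=Ne^{a^2}$. Lemma~\ref{lem:cover} gives $\theta_{\sigma'}(\mu,q,M)\leq\Phi(-a/2)\to0$. For a fixed Laplace kernel, $\omega=\pi_\gamma([\sigma',\sigma_n])$ is of order $\sigma_n^2$. By Theorem~\ref{th:oracle} with $\varepsilon=1/B$, the regret tends to $0$ with $\lceil B^2M/\omega\rceil=\exp(O(B\log B))$ curves.
\end{proof}

On the ball, the critical value of $R^2/\sigma^2$ is thus $2\log n$ for the Laplace kernel and for the best rule, but only of order $\log n/\log\log n$ for the Gaussian kernel. The lower bounds of Theorem~\ref{th:gauss} concern the SVM with an offset, as in \cite{VR}, on very fine grids. We have not tried to optimize the constants or the condition $d_n\geq2n^3$.

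\begin{remark}\label{rem:threshold}
The threshold need not be random. Given $\hat f$, the best fixed threshold does at least as well as $T$, and the classifiers $\sign(\hat f-t)$ form a class of VC dimension at most one. Choosing $t$ to minimize the error on $n$ further curves therefore preserves all the upper bounds, up to $O(n^{-1/2})$.
\end{remark}

\begin{remark}
The operator $L$ enters the bound of Theorem~\ref{th:oracle} only through the noise $W$. The bound favours an operator whose noise erases much of the curve and little of the label, as in the information bottleneck of \cite{TPB}. Suppose, for instance, that each curve is one of $N$ templates plus a baseline $x_0$ with $\|Lx_0\|_{L^2}\leq\sigma$. By Lemma~\ref{lem:cover}, $O(N)$ curves then suffice to come within a fixed distance of $\Err^*_{d,\sigma}$, whatever the law of the baseline and the size of the grid.
\end{remark}

\begin{remark}
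Theorem~\ref{th:oracle} uses only the law of the recorded vector $\mathbf X$. It therefore applies to rough or noisy curves. It also remains valid when $\mathbf K_d$ is replaced by any positive definite matrix, both in the kernel and in the covariance of $\mathbf W$. This covers the regularized matrix $\mathbf K_d+\lambda I$, which is useful when $\mathbf K_d$ is badly conditioned.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AM} D.F. Andrews, C.L. Mallows, Scale mixtures of normal distributions, J. Roy. Statist. Soc. Ser. B 36 (1974) 99--102.

\bibitem{BR} P. Besse, J.O. Ramsay, Principal components analysis of sampled functions, Psychometrika 51 (1986) 285--311.

\bibitem{CKKMS} G. Chandrasekaran, A.R. Klivans, V. Kontonis, R. Meka, K. Stavropoulos, Smoothed analysis for learning concepts with low intrinsic dimension, COLT 2024; TheoretiCS (2026), article 13; arXiv:2407.00966.

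\bibitem{DGL} L. Devroye, L. Györfi, G. Lugosi, A Probabilistic Theory of Pattern Recognition, Springer, New York, 1996.

\bibitem{DK} I. Diakonikolas, D.M. Kane, Statistical query lower bounds for smoothed agnostic learning, arXiv:2602.21191 (2026).

\bibitem{ElK} N. El Karoui, On information plus noise kernel random matrices, Ann. Statist. 38 (2010) 3191--3216.

\bibitem{Gneiting} T. Gneiting, Radial positive definite functions generated by Euclid's hat, J. Multivariate Anal. 69 (1999) 88--119.

\bibitem{HS} T. Hamm, I. Steinwart, Adaptive learning rates for support vector machines working on data with low intrinsic dimension, Ann. Statist. 49 (2021) 3153--3180.

\bibitem{HV} T.S. Han, S. Verdú, Approximation theory of output statistics, IEEE Trans. Inform. Theory 39 (1993) 752--772.

\bibitem{HB} M. Hein, O. Bousquet, Hilbertian metrics and positive definite kernels on probability measures, in: Proceedings of AISTATS, 2005.

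\bibitem{KW} G.S. Kimeldorf, G. Wahba, A correspondence between Bayesian estimation on stochastic processes and smoothing by splines, Ann. Math. Statist. 41 (1970) 495--502.

\bibitem{MZ} R. Meir, T. Zhang, Generalization error bounds for Bayesian mixture algorithms, J. Mach. Learn. Res. 4 (2003) 839--860.

\bibitem{Meister} A. Meister, Optimal classification and nonparametric regression for functional data, Bernoulli 22 (2016) 1729--1744.

\bibitem{RV} F. Rossi, N. Villa-Vialaneix, Consistency of functional learning methods based on derivatives, Pattern Recognition Lett. 32 (2011) 1197--1209.

\bibitem{SS} I. Steinwart, C. Scovel, Fast rates for support vector machines using Gaussian kernels, Ann. Statist. 35 (2007) 575--607.

\bibitem{TPB} N. Tishby, F.C. Pereira, W. Bialek, The information bottleneck method, in: Proceedings of the 37th Allerton Conference, 1999.

\bibitem{VR} N. Villa, F. Rossi, Un résultat de consistance pour des SVM fonctionnels par interpolation spline, C. R. Math. Acad. Sci. Paris 343 (2006) 555--560.

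\bibitem{YAG} M.H. Yassaee, M.R. Aref, A. Gohari, A technique for deriving one-shot achievability results in network information theory, in: Proceedings of the IEEE International Symposium on Information Theory, 2013.

\end{thebibliography}

\end{document}
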